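\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The sharp H\"older exponent of the solution map to a smooth boundary control problem with $m$ mixed control-state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a parametric semilinear elliptic boundary control problem in $\mathbb R^N$ with $m\ge2$ one-sided mixed constraints whose active sets may overlap. The data are assumed to be of class $C^\infty$, with a positive control cost and the usual sign conditions. Under a strict second-order condition, the optimal control is H\"older continuous in $L^\infty$-norm at the reference parameter with exponent
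$$2/(N+2+\min\{m,N\}),$$
up to a logarithmic factor when $m<N$. This exponent is optimal. For each linear-quadratic model whose constraints do not all have the same state coefficient, we construct $C^\infty$ data for which every larger exponent fails, even if the perturbation is measured in an arbitrary $C^l$-norm. The optimal exponents in $L^p$-norm, $2\le p<\infty$, are also found.

\medskip
\noindent{\bf Key words.} Solution stability $\cdot$ Sharp H\"older exponent $\cdot$ Boundary control $\cdot$ Mixed control-state constraints $\cdot$ Nonunique multipliers.

\medskip
\noindent{\bf AMS Subject Classifications.} 49K40 $\cdot$ 49K20 $\cdot$ 90C31

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary $\Gamma$, and fix $q\in[2,\infty)$ with $q>N-1$. Given $\lambda\in L^\infty(\Gamma)$, problem $(P(\lambda))$ asks for a control $u\in L^q(\Gamma)$ and a state $y\in H^1(\Omega)\cap C(\overline\Omega)$ that minimize
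\begin{equation}
J(y,u,\lambda)=\int_\Omega L(x,y)dx+\int_\Gamma\Big(\ell(x,y,\lambda)+\alpha(x,\lambda)u+\frac12\beta(x,\lambda)u^2\Big)ds
\end{equation}
subject to
\begin{align}
&Ay=0\ \text{ in }\Omega,\qquad \partial_\nu y+h(x,y,\lambda)=u\ \text{ on }\Gamma,\label{state}\\
&g_i(x,y,\lambda)+u\le0\quad\text{a.e. on }\Gamma,\quad i=1,\dots,m.
\end{align}
Here $Ay=-\sum D_j(a_{ij}D_iy)+a_0y$ is symmetric and uniformly elliptic, $a_0\ge0$, $a_0\not\equiv0$, and $\partial_\nu$ is the conormal derivative. We write $\mathcal F(\lambda)$ for the feasible set and fix a reference parameter $\bar\lambda$ and a pair $(\bar y,\bar u)\in\mathcal F(\bar\lambda)$. Our goal is the best exponent $\theta$ in the estimate
$$\|u_\lambda-\bar u\|_{L^\infty(\Gamma)}\le C\|\lambda-\bar\lambda\|^\theta_{L^\infty(\Gamma)}$$
for local solutions $u_\lambda$ of $(P(\lambda))$.

Lipschitz stability is known for control constraints \cite{MT} and, in parabolic problems, for one mixed constraint \cite{Khanh}. The abstract subregularity theorem in \cite{JOV} assumes a constraint qualification that makes the multipliers unique. For several constraints, the uniform estimates known to us keep the active sets apart. Under such an assumption, Alt et al.\ \cite{AGMR} obtained $\theta=1$ for a linear-quadratic distributed problem with two constraints, and Kien et al.\ \cite{KTWY} obtained $\theta=1/2$ for a semilinear one. Son and Dao \cite{SD}, whose work is our starting point, treated $(P(\lambda))$ for $N=2$ and any $m$. They proved the exponent $1/2$ in $L^2$-norm, and in $L^\infty$-norm under a separation assumption, their (H5). They also remarked that the uniform estimate becomes harder as $m$ grows. For continuous data on a connected boundary, their separation assumption leaves only one constraint that can be active (Remark \ref{rem1}).

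In this paper we remove the separation assumption for smooth data, and we show that the difficulty noticed in \cite{SD} is intrinsic: the true exponent depends on the number of constraints. Under sign conditions and a second-order condition like those of \cite{SD}, it is
$$\theta=\frac{2}{N+2+\min\{m,N\}}\qquad(m\ge2),$$
where our upper bound has an additional logarithm if $m<N$. In the plane $\theta=1/3$. In space $\theta=2/7$ for two constraints and $\theta=1/4$ for three or more. In particular, the uniform estimate of \cite{SD} is false without separation. The loss already occurs in every linear-quadratic model \eqref{LQ} with two different state coefficients, for suitable $C^\infty$ data. By contrast, finite-dimensional strictly convex quadratic programs are always Lipschitz stable with respect to their right-hand sides \cite{Rob}.

The passage from $L^2$ to $L^\infty$ by interpolation with a Lipschitz bound is familiar from Dontchev and Hager \cite{DH}. It can give at best $1/(N+1)$ here, for every $m$. To see the influence of $m$, we show that every adjoint state has an expansion with an almost quadratic remainder at the points where the constraints are inactive, although the multipliers are not unique and may be discontinuous. An error of height $\delta$ then occupies a set which can be as thin as $\delta$ in at most $m-1$ directions, and which has width about $\sqrt\delta$ in the others. For the converse, we build clusters of inactive islands of exactly this shape and excite them by a very small multipole field acting where two constraints overlap. Smoothing between disjoint sets is a well-known source of instability in inverse problems \cite{Man}. The idea of prescribing jets of solutions to a nonlocal equation by distant data appears in \cite{DSV}.

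Section 2 contains the assumptions and the two main theorems. The upper estimate is proved in Section 3 and its optimality in Section 4.

\section{Assumptions and the main results}

We write $\|\cdot\|_p$ for the norm of $L^p(\Gamma)$ and $\langle\cdot,\cdot\rangle$ for the integral pairing on $\Gamma$. Square brackets mean evaluation at the reference point, as in $g_{iy}[x]=\partial_yg_i(x,\bar y(x),\bar\lambda(x))$. For $R>0$, let $\mathcal S_R(\lambda)$ be the set of minimizers of $J(\cdot,\cdot,\lambda)$ on $\{(y,u)\in\mathcal F(\lambda):\|u-\bar u\|_q<R\}$. Our assumptions are as follows.

\begin{enumerate}
\item[(H1)] The boundary $\Gamma$, the coefficients of $A$, and the functions $L,\ell,\alpha,\beta,h,g_i$ and $\bar\lambda$ are of class $C^\infty$ (up to the boundary).
\item[(H2)] $\beta[x]>0$ on $\Gamma$.
\item[(H3)] $h_y\ge0$ everywhere, and $g_{iy}[x]\ge0$ on $\Gamma$ for all $i$.
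\end{enumerate}

The perturbed parameter $\lambda$ need only be bounded and measurable. Equation \eqref{state} has a unique solution for each $u\in L^q(\Gamma)$, and $u\mapsto y\in C(\overline\Omega)$ is smooth and completely continuous (see \cite[Chapter 4]{Tro}).

Let $Pz$ be the solution of $Ay=0$ with trace $z$, and let $\Lambda=\partial_\nu P$ be the Dirichlet-to-Neumann operator. We identify states with their traces, so that \eqref{state} reads $\Lambda y+h(\cdot,y,\lambda)=u$.

\begin{definition}
A pair $(z,v)\in H^1(\Gamma)\times L^2(\Gamma)$ is a \emph{critical direction} if $\Lambda z+h_y[\cdot]z=v$, the derivative of $J(\cdot,\cdot,\bar\lambda)$ at $(\bar y,\bar u)$ in the direction $(z,v)$ is nonpositive, and $g_{iy}[\cdot]z+v\le0$ a.e. on $\{g_i[\cdot]+\bar u=0\}$ for each $i$.
\end{definition}

\begin{definition}
Let $1/q+1/q'=1$. Functions $\vartheta\in W^{1,q'}(\Gamma)$ and $e_1,\dots,e_m\in L^{q'}(\Gamma)$ are \emph{Lagrange multipliers} at $(y,u)\in\mathcal F(\lambda)$ if
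\begin{align}
&\Lambda\vartheta+h_y\vartheta+\textstyle\sum_i g_{iy}e_i=-\ell_y-P^*L_y,\label{adj}\\
&\vartheta=\alpha+\beta u+\textstyle\sum_i e_i,\label{sta}\\
&e_i\ge0,\qquad e_i(g_i+u)=0,\label{com}
\end{align}
where all functions are evaluated at $(y,\lambda)$.
\end{definition}

If multipliers exist at $(\bar y,\bar u)$, then $\bar u$ is continuous (Lemma \ref{mult}), so one can count the constraints active at a point. For an integer $\mu\ge2$ and $2\le p\le\infty$, put
$$\theta(\mu)=\frac2{N+2+\min\{\mu,N\}},\qquad \theta_p(\mu)=\frac1p+\Big(1-\frac2p\Big)\theta(\mu).$$

\begin{theorem}\label{upper}
Assume (H1)--(H3). Let $(\bar\vartheta,\bar e)$ be Lagrange multipliers at $(\bar y,\bar u)$ such that
\begin{multline}\label{soc}
Q(z,v):=\int_\Omega L_{yy}[x](Pz)^2dx\\
+\int_\Gamma\Big(\big(\ell_{yy}[x]+\bar\vartheta h_{yy}[x]+\sum_i\bar e_ig_{iyy}[x]\big)z^2+\beta[x]v^2\Big)ds>0
\end{multline}
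for every nonzero critical direction. Let $\mu\ge2$ be an integer such that at each point of $\Gamma$ at most $\mu$ constraints are active for $(\bar y,\bar u)$; one may always take $\mu=\max\{m,2\}$.

Then there are $R,\eps_0,C>0$ such that, whenever $0<\eps:=\|\lambda-\bar\lambda\|_\infty<\eps_0$, the set $\mathcal S_R(\lambda)$ is nonempty and all its elements satisfy
\begin{equation}\label{main}
\|u-\bar u\|_p\le C\eps^{\theta_p(\mu)}|\log\eps|,\qquad 2\le p\le\infty,
\end{equation}
and $\|y-\bar y\|_{C(\overline\Omega)}\le C(\|u-\bar u\|_q+\eps)$. The logarithm can be omitted if $\mu\ge N$ or $p=2$. If no two constraints are active at the same point, then $\|u-\bar u\|_\infty\le C\eps$.
\end{theorem}

For the converse, consider the linear-quadratic problem
\begin{equation}\label{LQ}
\begin{aligned}
&\text{minimize }\ \frac12\int_\Omega L_0y^2dx+\int_\Gamma\Big(\frac12\ell_0y^2+\alpha u+\frac\beta2u^2\Big)ds\\
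&\text{subject to }\ \Lambda y+h_0y=u,\qquad u+c_iy\le b_i\quad(i=1,\dots,m).
\end{aligned}
\end{equation}
Its \emph{model} consists of $\Omega$ and $A$ as in (H1), a number $\beta>0$, and nonnegative $C^\infty$ functions $L_0,\ell_0,h_0,c_i$. Its \emph{data} are $\alpha$ and $b_1,\dots,b_m$. Tracking targets can be absorbed in $\alpha$. The problem is strictly convex and has a unique solution.

\begin{theorem}\label{lower}
Let $N\ge2$ and $m\ge2$, and fix any model in which the functions $c_i$ are not all equal. There exist data $\alpha,b_i\in C^\infty(\Gamma)$ and nonzero functions $\lambda_j\to0$ in $C^\infty(\Gamma)$ with the following property. If $u_\lambda$ solves \eqref{LQ} with the bounds $b_i+(c_i-c_1)\lambda$, then
$$\lim_{j\to\infty}\frac{\|u_{\lambda_j}-u_0\|_p}{\|\lambda_j\|_{C^l(\Gamma)}^{\theta'}}=\infty$$
for all $2\le p\le\infty$, all integers $l\ge0$ and all $\theta'>\theta_p(m)$.
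\end{theorem}

The family in Theorem \ref{lower} satisfies the assumptions of Theorem \ref{upper} with $\bar\lambda=0$. Hence $\theta_p(m)$ is its exact exponent.

\begin{remark}\label{rem1}
For continuous $g_i[\cdot]$, assumption (H5) of \cite{SD} says that, for some $\sigma>0$, the closed disjoint sets $\{g_k[\cdot]\le g_i[\cdot]-\sigma\text{ for all }k\ne i\}$ cover $\Gamma$. One constraint then dominates on each component of $\Gamma$, and for smooth data the last assertion of Theorem \ref{upper} applies. That assertion is in the spirit of \cite{AGMR,Khanh} and is included to complete the picture.
\end{remark}

\begin{remark}
If all $c_i$ are equal, the constraints in \eqref{LQ} merge into one, so the hypothesis of Theorem \ref{lower} only excludes a single constraint in disguise. Assumption (H1) is stronger than the Carath\'eodory assumptions of \cite{SD}. We do not know whether the logarithm in \eqref{main} is needed when $\mu<N$.
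\end{remark}

\section{Proof of Theorem \ref{upper}}

The proof is given in six lemmas. We put $\lg t=\log(e+1/t)$ and
$$n=N-1,\qquad k=\min\{\mu,N\}-1,\qquad d=\frac{n+k}2,\qquad\theta=\theta(\mu)=\frac1{2+d}.$$
Balls, gradients and affine functions on $\Gamma$ refer to local coordinates. The constants $C,c>0$ do not depend on $\lambda$, and $O(\cdot)$ refers to the $L^\infty$-norm.

We use the following standard facts; see \cite[Chapters 7 and 13]{Tay} and \cite{BdM}. An \emph{operator of order $j$} means a classical pseudodifferential operator of that order on $\Gamma$.

\begin{enumerate}
\item[(F1)] $\Lambda$ is elliptic of order $1$, self-adjoint and coercive on $H^{1/2}(\Gamma)$. Its principal symbol is the square root of a positive definite quadratic form. The operator $P$ is bounded in the $L^2$-, $L^\infty$- and $C^{1/2}$-norms. Its adjoint $P^*$ is bounded in $L^\infty$-norm and maps $C^{1/2}(\overline\Omega)$ into $C^1(\Gamma)$. If $L_0$ is smooth, $P^*L_0P$ has order $-1$.
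\item[(F2)] An operator of order $-1$ maps $L^p$ to $W^{1,p}$ for $1<p<\infty$, and $L^\infty$ to $C^s$ and $C^{j,s}$ to $C^{j+1,s}$ for $0<s<1$. Its kernel $G$ is smooth off the diagonal and, for multi-indices $|\sigma|\ge1$,
$$|G(x,t)|\le C|x-t|^{1-n}\lg|x-t|,\qquad|\partial^\sigma G(x,t)|\le C_\sigma|x-t|^{1-n-|\sigma|}.$$
\item[(F3)] Fix $V_0>0$ such that $\Lambda-V_0$ is coercive. If $V\in L^\infty(\Gamma)$ and $V\ge-V_0$, then $\Lambda+V:W^{1,p}\to L^p$ is bijective for $1<p<\infty$, its inverse preserves positivity, and
$$|(\Lambda+V)^{-1}F|\le(\Lambda-V_0)^{-1}|F|.$$
This follows from the Fredholm alternative and the weak maximum principle. For smooth $V$, the inverse has order $-1$.
\end{enumerate}

For $(y,u)\in\mathcal F(\lambda)$ we always write
$$z=y-\bar y,\quad v=u-\bar u,\quad\eta=\eps+\|z\|_\infty,\quad g=\max_ig_i,\quad\gamma_i=g_i[\cdot],\quad\gamma=g[\cdot].$$
Subtracting the state equations gives $(\Lambda+V)z=v+O(\eps)$ with $V\ge0$. Hence, for $\eps,\|v\|_q\le1$,
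\begin{equation}\label{z}
\|z\|_\infty\le C(\|v\|_q+\eps),\qquad\|z\|_{H^1(\Gamma)}\le C(\|v\|_2+\eps).
\end{equation}

\begin{lemma}\label{point}
Let $B$ have order $-1$ and kernel $G$. If $0<s\le1$ and $|F(t)|\le|t-x_0|^s$ on $\Gamma$, then $BF$ is differentiable at $x_0$, its gradient there is $\int\nabla_xG(x_0,t)F(t)dt$ and is bounded by $C$, and
$$|BF(x)-BF(x_0)-\nabla BF(x_0)\cdot(x-x_0)|\le C\rho^{1+s}\lg\rho,\qquad\rho=|x-x_0|.$$
\end{lemma}

\begin{proof}
The integral for the gradient converges absolutely by (F2). We integrate $G(x,t)-G(x_0,t)-\nabla_xG(x_0,t)\cdot(x-x_0)$ against $F$. For $|t-x_0|>2\rho$, the integrand is at most $C\rho^2|t-x_0|^{s-n-1}$. For $|t-x_0|\le2\rho$, we estimate the three terms separately by (F2). Each contribution is at most $C\rho^{1+s}\lg\rho$.
\end{proof}

\begin{lemma}\label{mult}
Let $(y,u)\in\mathcal F(\lambda)$ with $\eps$ and $\|v\|_q$ small.
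\begin{enumerate}
\item[(i)] Robinson's constraint qualification holds at $(y,u)$.
\item[(ii)] Suppose \eqref{adj}--\eqref{com} hold with an extra term $\tau|v|^{q-2}v$, $0\le\tau\le1$, on the right of \eqref{sta}. Put $\xi=\sum_i e_i$. Then $\|u\|_\infty+\|\xi\|_\infty+\|\vartheta\|_{C^{1/2}}\le C$. If $\tau=0$, then
\begin{equation}\label{proj}
u=\min\{(\vartheta-\alpha)/\beta,\,-g\},\qquad\xi=(\vartheta-\alpha+\beta g)^+.
\end{equation}
\end{enumerate}
Moreover, $\bar u\in C^{1/2}(\Gamma)$ and $\bar y\in C^{1,1/2}(\Gamma)$.
\end{lemma}

\begin{proof}
By (H2), (H3) and \eqref{z}, we have $\beta\ge c$ and $g_{iy}\ge-V_0$ at $(y,\lambda)$. Given $f_1,\dots,f_m\in L^q(\Gamma)$, the function $\zeta=-(\Lambda-V_0)^{-1}\sum|f_i|$ is nonpositive. Therefore
$$(\Lambda+h_y)\zeta+g_{iy}\zeta\le(\Lambda-V_0)\zeta\le f_i\quad\text{for all }i,$$
which proves (i).

Write the stationarity condition as $\vartheta=B(x,u)+\xi$, where $B$ increases in $u$ with slope at least $c$. By \eqref{com}, $\xi=(\vartheta-B(\cdot,-g))^+$, which gives \eqref{proj} for $\tau=0$. It also gives $\sum g_{iy}e_i=V\,(\vartheta-B(\cdot,-g))$ with $-V_0\le V\le C$. If $B(\cdot,-g)$ is bounded, then so is $(\Lambda+h_y+V)\vartheta$, and (F3) and (F2) yield the stated bounds. This applies first to the reference solution with $\tau=0$. Once $\bar u$ is known to be bounded, it applies in general. Finally, $\bar u\in L^\infty$ gives $\bar y\in C^{1/2}$, then \eqref{proj} gives $\bar u\in C^{1/2}$, and then $\bar y\in C^{1,1/2}$.
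\end{proof}

By (i), local solutions near $\bar u$ have multipliers \cite[Theorem 3.9]{BS}. The slacks $\bar s_i=-\gamma_i-\bar u$ are continuous. Hence there is $s_*>0$ such that
\begin{equation}\label{margin}
\text{at each point of $\Gamma$, at most $\mu$ of the $\bar s_i$ are smaller than }s_*.
\end{equation}
In the \emph{separated case}, where no two constraints are active at the same point, we choose $s_*$ so that \eqref{margin} holds with $1$ in place of $\mu$.

The $L^2$-estimate below is proved in \cite{SD} for $N=2$. The argument is of the usual type \cite{BS}.

\begin{lemma}\label{L2}
There is $R>0$ such that, for small $\eps$, the set $\mathcal S_R(\lambda)$ is nonempty and its elements satisfy $\|v\|_2\le C\eps^{1/2}$. In the separated case, $\|v\|_2\le C\eps$.
\end{lemma}

\begin{proof}
Let $\mathcal L=J+\langle\bar\vartheta,\Lambda y+h-u\rangle+\sum\langle\bar e_i,g_i+u\rangle$ and $J_\lambda=\mathcal L(\bar y,\bar u,\lambda)$. For a feasible pair put $\Pi=-\sum\langle\bar e_i,g_i+u\rangle\ge0$. Taylor's formula and \eqref{z} give
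\begin{equation}\label{taylor}
\big|J-J_\lambda-\Pi-\tfrac12Q(z,v)\big|\le C\eps(\|v\|_2+\eps)+C\eta(\|v\|_2+\eps)^2.
\end{equation}

\emph{Claim 1.} $J-J_\lambda\ge c\|v\|_2^2-C\eps^2$ for feasible pairs with $\eps$ and $\|v\|_q$ small.

Otherwise there is a sequence with $\eps_j+\|v_j\|_q\to0$ along which $J-J_{\lambda_j}<t_j^2/j-j\eps_j^2$, where $t_j=\|v_j\|_2$. By \eqref{taylor}, we have $t_j>0$ for large $j$, $\eps_j/t_j\to0$, $\Pi_j\le Ct_j^2$ and $\limsup t_j^{-2}Q(z_j,v_j)\le0$. We may assume that $v_j/t_j\rightharpoonup\hat v$ and $z_j/t_j\to\hat z$ in $L^2(\Gamma)$. The limit satisfies the linearized equation and inequalities. From $\Pi_j/t_j\to0$ we get $\sum\langle\bar e_i,g_{iy}[\cdot]\hat z+\hat v\rangle=0$. By \eqref{adj} and \eqref{sta}, the derivative of $J$ then vanishes in the direction $(\hat z,\hat v)$, which is thus critical. Moreover,
$$Q(\hat z,\hat v)+\min_\Gamma\beta[\cdot]\,\limsup\|v_j/t_j-\hat v\|_2^2\le0.$$
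By \eqref{soc}, $\hat v=0$ and $v_j/t_j\to0$ strongly. This contradicts $\|v_j/t_j\|_2=1$.

\emph{Claim 2.} There is $(y^*,u^*)\in\mathcal F(\lambda)$ with $u^*-\bar u=O(\eps)$ and cost at most $J_\lambda+C\eps$. In the separated case its cost is at most $J_\lambda+C\eps^2$.

Consider the equation $\Lambda y^*+(h+g)(\cdot,y^*,\lambda)=\bar u+\gamma$. Truncate the argument $y^*$ of $h+g$ outside a small uniform neighborhood of $\bar y$, so that the difference quotients are at least $-V_0$. The truncated equation is strongly monotone and has a solution. It satisfies $(\Lambda+V)(y^*-\bar y)=O(\eps)$ with $V\ge-V_0$. Hence $y^*-\bar y=O(\eps)$ and the truncation is inactive. The control $u^*=\bar u+\gamma-g(\cdot,y^*,\lambda)$ is feasible and has $\Pi\le C\eps$. In the separated case, the index $i$ still attains the maximum $g(\cdot,y^*,\lambda)$ wherever $\bar e_i>0$, so $\Pi=0$. Now apply \eqref{taylor}.

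For small $R$, the two claims give the estimates on $\mathcal S_R(\lambda)$. To see that this set is nonempty, put $\pi(u)=((\|v\|_q^q-R^q)^+)^2$ and minimize $J+\pi$ over the feasible pairs with $\|v\|_q\le2R$. A minimizer exists by weak compactness, and the claims give $\|v\|_2^2+\pi(u)\le C\eps$. Thus $\|v\|_q<2R$, and Lemma \ref{mult} applies with $\tau=2q\sqrt{\pi(u)}\le1$. It follows that $\|v\|_\infty\le C$, so $\|v\|_q\le C\eps^{1/q}<R$. Hence $\pi(u)=0$ and the minimizer belongs to $\mathcal S_R(\lambda)$.
\end{proof}

From now on $(y,u)\in\mathcal S_R(\lambda)$ and $(\vartheta,e)$ is any associated multiplier. Note that $\vartheta$ need not be close to $\bar\vartheta$. Put
$$w=\frac{\vartheta-\alpha[\cdot]}{\beta[\cdot]},\qquad\bar w=\frac{\bar\vartheta-\alpha[\cdot]}{\beta[\cdot]},\qquad\tilde u=\min\{w,-\gamma\}.$$
By \eqref{proj}, there is $C_0\ge1$ such that
\begin{equation}\label{tilde}
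\bar u=\min\{\bar w,-\gamma\},\quad\|u-\tilde u\|_\infty\le C_0\eta,\quad\xi=\beta[\cdot](w+\gamma)^++O(\eta).
\end{equation}
Lipschitz regularity under mixed constraints is studied in \cite{RT,NTGH}. We need almost one more derivative, but only at the points where $\xi$ is small.

\begin{lemma}\label{expand}
Let $x_0\in\Gamma$, $\rho=|x-x_0|$ and $E=\eta+(w+\gamma)^+(x_0)$. There is an affine function $l$ with $l(x_0)=w(x_0)$, $|\nabla l|\le C$ and
$$|w(x)-l(x)|\le C(E\rho^{1/2}+\rho^2\lg\rho).$$
The same holds for $\bar w$ with $E=(\bar w+\gamma)^+(x_0)$, and for each $\gamma_i$ with $E=0$.
\end{lemma}

\begin{proof}
The functions $\gamma$, $h_y[\cdot]$, $\ell_y[\cdot]$ and $P^*L_y[\cdot]$ are Lipschitz, and $|\sum g_{iy}e_i|\le C\xi$. So by \eqref{adj} and \eqref{tilde} there is a number $F_0$, $|F_0|\le C$, such that
\begin{equation}\label{source}
|\Lambda\vartheta(t)-F_0|\le C\big(E+|t-x_0|+|\vartheta(t)-\vartheta(x_0)|\big)\quad\text{a.e. on }\Gamma.
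\end{equation}
Suppose the right side is at most $C(E+|t-x_0|^s)$. Then
$$\vartheta=\Lambda^{-1}F_0+\Lambda^{-1}F_1+\Lambda^{-1}F_2,\qquad|F_1|\le CE,\quad|F_2(t)|\le C|t-x_0|^s.$$
The first term is smooth, the second has $C^{1/2}$-norm at most $CE$, and Lemma \ref{point} applies to the third. Hence $\vartheta$ has an affine expansion at $x_0$ with bounded slope and error at most $C(E\rho^{1/2}+\rho^{1+s}\lg\rho)$.

By Lemma \ref{mult} we may take $s=1/2$. The result gives $|\vartheta(t)-\vartheta(x_0)|\le C(E+|t-x_0|)$, so by \eqref{source} we may now take $s=1$. This proves the assertion for $w$. The same proof applies to $\bar w$.

In particular, $|(\bar w+\gamma)(x)-(\bar w+\gamma)(x_0)|\le C\rho$ whenever $(\bar w+\gamma)(x_0)\le0$. Thus $\bar u=\min\{\bar w+\gamma,0\}-\gamma$ is Lipschitz, and so is $\Lambda\bar y$. Lemma \ref{point}, applied to $\Lambda\bar y-\Lambda\bar y(x_0)$, gives the expansion for $\bar y$ and therefore for $\gamma_i$.
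\end{proof}

The number of constraints enters through the next lemma.

\begin{lemma}\label{geom}
Let $p_1,\dots,p_\mu\in\mathbb R^n$ with $|p_i|\le C$, let $0<\delta\le\rho$, and let $l$ be affine with $l(0)>0$. Then the set
$$\{x\in\mathbb R^n:\ |x|\le\rho,\ \ p_i\cdot x\le\delta/4\text{ for all }i,\ \ |l(x)|\ge l(0)/3\}$$
has measure at least $c\,\delta^k\rho^{n-k}$.
\end{lemma}

\begin{proof}
Let $Z$ be the convex set defined by the first two conditions. All the forms $p_i\cdot x$ agree on some subspace $X$ of dimension $n-k$. The set $Z$ contains every $x'+x''$ with $x'\in X$, $|x'|\le\rho/2$, $p_1\cdot x'\le0$, $x''\perp X$ and $|x''|\le c\delta$. Hence $|Z|\ge c\delta^k\rho^{n-k}$. The map $x\mapsto x/2$ sends $Z\cap\{|l|<l(0)/3\}$ into $Z\cap\{|l|\ge l(0)/3\}$. So the latter set has measure at least $|Z|/(2^n+1)$.
\end{proof}

\begin{lemma}\label{spread}
Let $M=\|v\|_\infty$. If $M>9C_0\eta$, then
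$$\big|\{|v|\ge M/9\}\big|\ge c\,M^d(\lg M)^{-(n-k)/2}.$$
\end{lemma}

\begin{proof}
Let the maximum $\delta$ of the continuous function $|\tilde u-\bar u|$ be attained at $x_0$. By \eqref{tilde}, $\delta>8C_0\eta$ and $7\delta/8\le M\le9\delta/8$. It suffices to show that $|\tilde u-\bar u|\ge\delta/4$ on a set of measure $c\,\delta^d(\lg\delta)^{-(n-k)/2}$. As $\tilde u-\bar u$ is bounded in $C^{1/2}$, we may assume that $\delta$ is small.

Name the functions $w,\bar w$ as $w_1,w_2$ in such a way that $\min\{w_1,-\gamma\}=\min\{w_2,-\gamma\}-\delta$ at $x_0$. At this point,
$$w_1+\gamma\le-\delta,\qquad w_1\le\bar u,\qquad\Delta:=w_2-w_1\ge\delta,\qquad(w_2+\gamma)^+\le\Delta.$$
Thus Lemma \ref{expand} holds for $w_1$ with $E\le\delta$ and for $w_2$ with $E\le2\Delta$. Put $\rho=c_1(\delta/\lg\delta)^{1/2}$ with a small fixed $c_1$. Since $\delta$ is small, $\rho\ge\delta$ and $\rho^2\lg\rho\le c_1^2\delta$. On the ball $|x-x_0|\le\rho$ we obtain
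$$w_1+\gamma_i\le-\tfrac34\delta+p_i\cdot(x-x_0),\qquad|w_2-w_1-l|\le\Delta/12,$$
where $|p_i|\le C$ and $l$ is affine with $l(x_0)=\Delta$.

If $\bar s_i(x_0)\ge s_*$, then $(w_1+\gamma_i)(x_0)\le-s_*$, so $w_1+\gamma_i\le-\delta$ on the whole ball. By \eqref{margin}, at most $\mu$ indices remain. Lemma \ref{geom} gives a set of measure at least $c\delta^k\rho^{n-k}$ on which $w_1+\gamma\le-\delta/2$ and $|w_2-w_1|\ge\delta/4$. On this set,
$$|\tilde u-\bar u|=|\min\{w_2-w_1,\,-\gamma-w_1\}|\ge\delta/4.\qedhere$$
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{upper}]
By \eqref{z} and $\|v\|_q\le M^{1-2/q}\|v\|_2^{2/q}$, Young's inequality shows that
\begin{equation}\label{absorb}
M\le C\eta\quad\text{implies}\quad M\le C'(\eps+\|v\|_2).
\end{equation}
So if $M\le9C_0\eta$, then $M\le C\eps^{1/2}$. Otherwise $M\ge\eps$, and Lemmas \ref{spread} and \ref{L2} give
$$M^{2+d}\le C\|v\|_2^2(\lg M)^{(n-k)/2}\le C\eps(\lg\eps)^{(n-k)/2}.$$
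Since $\theta(n-k)/2<1$, and $k=n$ when $\mu\ge N$, this proves \eqref{main} for $p=\infty$. Interpolation with Lemma \ref{L2} gives the other values of $p$. The state estimate follows from \eqref{z}.

In the separated case, what we have proved (with $\mu=2$) shows that $M\to0$ as $\eps\to0$. For small $\eps$, only the index $i(x)$ of the smallest reference slack can therefore carry a multiplier at $x$, in either problem. By \eqref{proj},
$$\textstyle\sum_i(e_i-\bar e_i)=\tau(x)(\vartheta-\bar\vartheta)+O(\eta),\qquad0\le\tau\le1.$$
Subtracting the adjoint equations gives $(\Lambda+V)(\vartheta-\bar\vartheta)=O(\eta)$, where $V(x)=h_y[x]+\tau(x)g_{i(x)y}[x]\ge0$. Hence $M\le C\eta$ by \eqref{tilde}, and \eqref{absorb} with Lemma \ref{L2} yields $M\le C\eps$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

In this section $\mu=m$, so that $1\le k\le n$ and $1\le d\le n$. We may assume $c_2\not\equiv c_1$. Put $\hat c_i=c_i-c_1$ and $S=(\Lambda+h_0+c_1)^{-1}$, and take $u+c_1y$ as the new control. This change of variable has inverse $I-c_1S=(\Lambda+h_0)S$ and is an isomorphism of every $L^p(\Gamma)$. After division of the cost by $\beta$, problem \eqref{LQ} becomes
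$$\text{minimize }\tfrac12\langle u+Bu,u\rangle-\langle f,u\rangle\quad\text{subject to}\quad u+\hat c_iSu\le b_i.$$
Here $B$ is self-adjoint of order $-1$, $I+B$ is coercive on $L^2(\Gamma)$, and $\alpha\mapsto f$ is a bijection of $C^\infty(\Gamma)$. For this problem the proof of Lemma \ref{mult}(i) works in $L^2$. So the solution is characterized by the existence of $e_i,s_i\in L^2(\Gamma)$ with
\begin{align}
&f=u+Bu+\textstyle\sum_i\big(e_i+S(\hat c_ie_i)\big),\qquad b_i=u+\hat c_iSu+s_i,\label{data}\\
&e_i\ge0,\qquad s_i\ge0,\qquad e_is_i=0.\label{conf}
\end{align}

We call a triple $(u,e,s)$ of bounded functions satisfying \eqref{conf} a \emph{configuration}, and we define its data $(f,b)$ by \eqref{data}. Positive multiples of configurations, and sums of configurations with disjoint supports, are again configurations. The example will be such a sum.

Fix an integer $j\ge1$ and a coordinate ball $U=\{|x|<2r_0\}$ on whose closure $\hat c_2\ne0$. Put $U'=\{|x|<r_0\}$. We choose the coordinates so that the principal symbol of $\Lambda$ at the origin is the Euclidean norm. The homogeneous expansion of the kernel $G$ of $S$ (see \cite[Chapter 7]{Tay}) gives, as $r\to0$,
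\begin{equation}\label{blow}
r^{n-1}G(rX,rY)-C_r\to G_0(X-Y)\quad\text{in }C^\infty_{\rm loc}(\{X\ne Y\}).
\end{equation}
Here $G_0=c|X|^{1-n}$ and $C_r=0$ if $n\ge2$, while $G_0=-c\log|X|$ and $|C_r|\le C\lg r$ if $n=1$.

Since $\theta(2+d)=1$, we can fix an integer $K\ge4j+6+n$ such that
\begin{equation}\label{K}
K+4j+6\le(\theta+1/j)\big(K(2+d)-n-j\big).
\end{equation}
For small $r>0$ put
$$\rho=r^2,\qquad\delta=r^K,\qquad\kappa=r^{2j+1}.$$
Constants may depend on the model and on $j,U,K$, but not on $r$.

The \emph{nodes} are the points $x_\omega=10\rho\,\omega$, where $\omega$ runs through the multi-indices of length at most $K$. A polynomial of degree at most $K$ can be prescribed arbitrarily on the nodes and is determined by these values. Near $x_\omega$ we use the variable $X=(x-x_\omega)/\rho$. We call $\{|X|\le4\}$ the \emph{cell} and $\{|X|<2\}$ the \emph{core} of $x_\omega$.

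The first lemma places a thin inactive island around each node, with data whose derivatives are bounded independently of the depth $\delta$.

\begin{lemma}\label{cells}
For small $r$ there are a configuration $(u,e,s)$, supported in $U$ and bounded by $C$, and a measurable index $i(x)$, equal to $1$ outside the cells, with the following properties.
\begin{enumerate}
\item[(i)] The data are of class $C^\infty$, with $C^j$-norm at most $C\rho^{-j}$.
\item[(ii)] The $s_i$ are continuous, and $s_i\ge\delta$ at every node.
\item[(iii)] $e_1\ge1$ in $U'$ outside the cells, and $e_2\ge1$ on $\{3r\le|x|\le4r\}$. The set $\Theta$ of points in the cells where $e_{i(x)}(x)<\delta$ has measure at most $C\delta^d$.
\item[(iv)] For $0\le\tau\le c$, the set $\Sigma_\tau=\{|x|\le r: s_i(x)\le\tau\text{ for some }i\ne i(x)\}$ is covered by at most $C$ sets, each of which meets the lines parallel to some coordinate axis in length at most $C\tau$.
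\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: profiles.} Let $D_1=0$. On each cell put
\begin{align*}
&\Phi=-\delta+2|X|^2-\frac{X_1+\dots+X_k}{k+1},\\
&D_i=X_{i-1}-|X|^2\quad(2\le i\le k+1),\qquad D_i=-1\quad(i>k+1).
\end{align*}
For $|X|\ge2$ these formulas give $\Phi\ge1$ and $D_i\le-1$, $i\ge2$. Using cutoffs, we extend them to functions in $C_c^\infty(U)$ with $C^l$-norms at most $C_l\rho^{-l}$, such that outside the cores:
\begin{itemize}
\item $\Phi\ge0$ everywhere, and $\Phi\ge1$ in $U'$;
\item for $i\ge2$, $D_i\le0$ everywhere, $D_i\le-1$ for $|x|\le r$, and $D_i=0$ for $|x|\ge2r$.
\end{itemize}
The maximum of the numbers $0,X_1,\dots,X_k$ exceeds their mean by at least $\max_{l\le k}|X_l|/(k+1)$. So on each cell
\begin{equation}\label{well}
\Phi+\max_iD_i\ge-\delta+|X|^2+\frac1{k+1}\max_{l\le k}|X_l|.
\end{equation}

\emph{Step 2: trial functions.} Let $\mathcal Z$ be the closed convex set of pairs $(a,z)\in C(\Gamma)\times C^1(\Gamma)$ that vanish outside the cells and at the nodes, and that satisfy on each cell, in the variable $X$,
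$$|a|\le\eta_0|X|,\qquad[a]_{C^{1/2}}\le1,\qquad|\nabla z|\le\eta_0.$$
Here $\eta_0>0$ is a small constant. For such a pair define
$$\gamma_i=\Phi+D_i+\hat c_iz,\quad\gamma=\max_i\gamma_i,\quad u=\min\{a,-\gamma\},\quad\xi=a-u=(a+\gamma)^+.$$
Let $i(x)$ be the smallest index attaining the maximum, and put $\hat c(x)=\hat c_{i(x)}(x)$. Outside the cores we have $i(x)=1$, $\hat c=0$ and $u=-\Phi$. At the nodes $u=\xi=0$. Hence, for every node,
\begin{equation}\label{trial}
|u(x)|+\xi(x)\le C\min\{1,|x-x_\omega|/\rho\}\ \text{ on }\Gamma,\qquad\|u\|_{C^{1/2}(\Gamma)}\le C\rho^{-1/2}.
\end{equation}

Suppose that $|x|\le r$ and that two functions $\gamma_i,\gamma_{i'}$ are within $\tau$ of $\gamma$ at $x$. If $\tau$ and $\eta_0$ are small, then $x$ lies in a core, $i,i'\le k+1$ and $|D_i-D_{i'}|\le1/8$. The explicit formulas give $|\nabla_X(D_i-D_{i'})|\ge1/2$. So $x$ lies in one of the half-spaces $\{\pm\partial_{X_l}(D_i-D_{i'})\ge1/(2\sqrt n)\}$, which may be the whole space. On the part of the cell in this half-space, $\pm\partial_{X_l}(\gamma_i-\gamma_{i'})\ge1/(4\sqrt n)$. Therefore the set of all such $x$ has the covering property in (iv). In particular, the maximizing index is unique a.e. in the cells.

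\emph{Step 3: a fixed point.} Let $\chi_\omega$ be a fixed cutoff in the variable $X$, equal to $1$ for $|X|\le3$ and supported in $|X|<4$. For $F$ differentiable at the nodes put
$$TF=\sum_\omega\chi_\omega\big(F-F(x_\omega)-\nabla F(x_\omega)\cdot(x-x_\omega)\big).$$
Consider the map
$$(a,z)\mapsto(a',z')=\big(-T(Bu+S(\hat c\,\xi)),\ TSu\big).$$
By \eqref{trial} and Lemma \ref{point} with $s=1$, it is well defined and, on each cell,
\begin{equation}\label{rem}
|a'|+|z'|\le C\rho|X|^2\lg(\rho|X|).
\end{equation}
The function $Bu+S(\hat c\,\xi)$ is bounded in $C^{1/2}(\Gamma)$. Its gradients at the nodes are at most $C\rho^{-1/2}$, by Lemma \ref{point} with $s=1/2$. Also $\|Su\|_{C^{1,1/2}(\Gamma)}\le C\rho^{-1/2}$. In the variable $X$, these bounds give $[a']_{C^{1/2}}+|\nabla z'|\le C\rho^{1/2}$. So for small $r$ the map sends $\mathcal Z$ into a compact subset of $\mathcal Z$.

The map is continuous. Indeed, along a convergent sequence in $\mathcal Z$, the functions $u$ converge in $C^{1/4}$. By Step 2, the functions $\hat c\,\xi$ converge a.e., and they are dominated as in \eqref{trial}. Hence $S(\hat c\,\xi)$ converges uniformly, and its gradients at the nodes converge too. Schauder's theorem gives a fixed point $(a,z)$.

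\emph{Step 4: the configuration.} For this fixed point put $s_i=-\gamma_i-u$ and $e_i=\xi\,1_{\{i(x)=i\}}$. Then \eqref{conf} holds, and \eqref{data} becomes
$$f=(I-T)(Bu+S(\hat c\,\xi)),\qquad b_i=-\Phi-D_i+\hat c_i(I-T)Su.$$
Each function $(I-T)F$ is affine on the sets $|X|\le3$. To treat the rest of $\Gamma$, recall that $\hat c\,\xi$ vanishes outside the cores. Also, $u$ is the sum of a bounded function supported in the sets $|X|\le5/2$ and a smooth function with $C^j$-norm at most $C\rho^{-j}$. Now (i) follows from (F2).

On $\{2r<|x|<5r\}$ all $s_i$ vanish. So we may add to $e_2$ a nonnegative smooth bump supported there and equal to $1$ for $3r\le|x|\le4r$. This preserves (i). Property (ii) is clear, and (iv) follows from Step 2 because $s_i\ge\gamma-\gamma_i$. Finally, \eqref{well} and \eqref{rem}, used separately for $|X|\ge\delta$ and $|X|<\delta$, give for small $r$
$$\xi\ge-2\delta+\frac12|X|^2+\frac1{k+1}\max_{l\le k}|X_l|\quad\text{on each cell}.$$
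Hence $|\Theta|\le C\delta^k\delta^{(n-k)/2}=C\delta^d$, and (iii) follows.
\end{proof}

We keep the function $\hat c$ of this proof and put $S_*=(\Lambda+h_0+c_1+\hat c)^{-1}$. Since $c_1+\hat c\ge0$, fact (F3) applies to $S_*$. The next lemma provides a variation $\varphi$ of the multipliers that is barely felt in the cells, and a multipole field $\Psi$ that detects it.

\begin{lemma}\label{fields}
For small $r$ the following hold.
\begin{enumerate}
\item[(i)] There is $\varphi$, supported in $\{3r<|x|<4r\}$ with $|\varphi|\le C/r$, such that $w=S_*\varphi$ satisfies $|w|\le C\lg r$ on $\Gamma$, $|w|\le C\delta$ on the cells, and $|w|\le C\delta^{n+2}$ outside $U'$.
\item[(ii)] There are numbers $|\psi_\omega|\le C$ and a function $\Psi$, smooth outside the cells, such that
\begin{align}
&\langle\Psi,F\rangle=\sum_\omega\psi_\omega(S_*F)(x_\omega)\quad\text{for all }F\in L^\infty(\Gamma),\label{dual}\\
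&|\Psi(x)|\le C\sum_\omega|\psi_\omega|\,|x-x_\omega|^{1-n}\lg|x-x_\omega|.\label{sing}
\end{align}
Moreover, $\langle\Psi,\varphi\rangle\ge\delta/2$, $|\Psi|\le C\delta^2$ outside $U'$, and $|\partial^\sigma\Psi|\le C\delta r^{1-n-|\sigma|}$ in $U\cap\{|x|\ge r/2\}$ for $|\sigma|\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $K'=K(n+2)$. The functions $(\partial^\sigma G_0)(-Y)$, $|\sigma|\le K$, together with the monomials $Y^\sigma$, $|\sigma|\le K'$, are linearly independent on $\{3<|Y|<4\}$. This is clear for $n=1$. For $n\ge2$, a linear relation extends to $\mathbb R^n\setminus\{0\}$ by analyticity, and its polynomial part vanishes because $G_0$ decays. Then $\mathcal P(\partial)G_0$ is supported at the origin for some polynomial $\mathcal P$. Taking Fourier transforms, $\mathcal P(i\zeta)/|\zeta|$ is a polynomial, which forces $\mathcal P=0$.

Choose a finite-dimensional space $\mathcal V\subset C_c^\infty(\{3<|Y|<4\})$ on which integration against these functions is a system of coordinates. For $\varphi_0\in\mathcal V$ put
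$$\varphi(x)=r^{-1}\varphi_0(x/r),\qquad w=S_*\varphi,\qquad\tilde\varphi=\varphi-\hat c\,w,$$
so that $w=S\tilde\varphi$. By (F2) and (F3), $\|w\|_\infty\le C\|\varphi_0\|\lg r$. Hence $r^{1-n}\|\hat c\,w\|_1\le C\|\varphi_0\|r^{1+n}\lg r$. Consider the linear functionals
$$r^{|\sigma|}\partial^\sigma(S\varphi)(0)\quad(|\sigma|\le K),\qquad r^{1-n}\int(x/r)^\sigma\tilde\varphi\,ds\quad(|\sigma|\le K')$$
of $\varphi_0$. From the first functional with $\sigma=0$, subtract $C_r$ times the second one with $\sigma=0$. By \eqref{blow}, the resulting family converges as $r\to0$ to a positive multiple of the coordinates above. So there is a bounded choice of $\varphi_0$ for which the moments of $\tilde\varphi$ up to order $K'$ vanish and
$$|S\varphi(x)-(x_1/r)^K|\le C(|x|/r)^{K+1}\quad\text{for }|x|\le r.$$
The cells lie in $\{|x|\le C\rho\}$, so
\begin{equation}\label{jet}
S\varphi=\delta\big((x_1/\rho)^K+O(r)\big)\quad\text{on the cells}.
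\end{equation}
Now $w=S\varphi-S(\hat c\,w)$, and $|S(\hat c\,w)|\le C\rho\lg\rho\,\sup_{\rm cells}|w|$. This gives $|w|\le C\delta$ on the cells. Outside $U'$, we expand $G(x,t)$ in $t$ at the origin and use the vanishing moments to get $|w|\le Cr^{K'}=C\delta^{n+2}$.

(ii) For any numbers $\psi_\omega$, facts (F2) and (F3) show that \eqref{dual} defines a function $\Psi$ satisfying \eqref{sing}. The identity $S_*F=SF-S_*(\hat c\,SF)$ gives $\Psi=S\tilde\psi$, where $\tilde\psi$ is the measure with point masses $\psi_\omega$ at the nodes and density $-\hat c\,\Psi$. It is supported in the cells, and $\|\hat c\,\Psi\|_1\le C\rho\lg\rho\,\max|\psi_\omega|$. So the map
$$(\psi_\omega)\mapsto\Big(\int(x/\rho)^\sigma d\tilde\psi\Big)_{|\sigma|\le K}$$
is a small perturbation of a fixed invertible matrix. Choose bounded $\psi_\omega$ for which the moment with $\sigma=(K,0,\dots,0)$ is $1$ and all the others vanish. By \eqref{jet}, $\langle\Psi,\varphi\rangle=\int S\varphi\,d\tilde\psi=\delta(1+O(r))$. Expanding the kernel in $t$ gives
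$$|\partial^\sigma\Psi(x)|\le C\rho^K|x|^{1-n-K-|\sigma|}\quad\text{in }U\cap\{|x|\ge r/2\},$$
and $|\Psi|\le C\rho^K$ outside $U'$. Since $\rho^K=\delta^2$, the lemma follows.
\end{proof}

\begin{lemma}\label{unstable}
For small $r$ there is a nonzero $\lambda\in C_c^\infty(U)$ with $\|\lambda\|_{C^j}\le r$ and the following property. Let $(\bar u,\bar e,\bar s)$ be any configuration, bounded by $1$, which equals $\kappa$ times that of Lemma \ref{cells} on $U$. Let $(f,b)$ be its data, and let $\bar u+v$ be the solution for the data $(f,b_i+\hat c_i\lambda)$. Then
$$\|v\|_\infty\ge\|\lambda\|_{C^j}^{\theta+1/j}.$$
\end{lemma}

\begin{proof}
Take a cutoff $0\le\chi\le1$ supported in $U\cap\{|x|>r/2\}$, equal to $1$ in $U'\cap\{|x|\ge r\}$, with $|\partial^\sigma\chi|\le Cr^{-|\sigma|}$. Put
$$\lambda=\delta^{1+d}\chi\Psi,\qquad\mathcal I(e)=\big\langle\chi\Psi,\textstyle\sum_i\hat c_ie_i\big\rangle.$$
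By Lemma \ref{fields}, $0<\|\lambda\|_{C^j}\le r^{K(2+d)-n-j}\le\delta^2$. In view of \eqref{K}, it is enough to derive a contradiction from
\begin{equation}\label{small}
\|v\|_\infty\le r^{K+4j+6}=\kappa^2\rho^2\delta.
\end{equation}
Let $e,s$ be multipliers and slacks of the perturbed solution. Then
\begin{equation}\label{diff}
\begin{aligned}
&W:=-S\textstyle\sum_i\hat c_i(e_i-\bar e_i)=v+Bv+\sum_i(e_i-\bar e_i),\\
&s_i-\bar s_i=\hat c_i\lambda-v-\hat c_iSv.
\end{aligned}
\end{equation}

\emph{Claim 1.} $\mathcal I(e-\bar e)\le-\kappa\rho\delta/4$.

Let $\mathcal G=U'\setminus\Theta$, let $\mathbf 1_i$ be the unit vectors of $\mathbb R^m$, and define
$$e^\circ=1_{\mathcal G}\,w\,\mathbf 1_{i(x)}+\frac{\varphi}{\hat c_2}(\mathbf 1_1-\mathbf 1_2),\qquad e^*=\bar e+\kappa\rho\,e^\circ.$$
Lemmas \ref{cells}(iii) and \ref{fields}(i) give $\kappa\rho|e_i^\circ|\le\bar e_i$ for small $r$. Hence $e_i^*\ge0$ and $e_i^*\bar s_i=0$. Since $w=S(\varphi-\hat c\,w)$,
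$$\zeta:=\sum_i\big(e_i^\circ+S(\hat c_ie_i^\circ)\big)=-1_{\Gamma\setminus\mathcal G}\,w-S(1_{\Gamma\setminus\mathcal G}\,\hat c\,w).$$
Thus $\|\zeta\|_2^2\le C(\delta^2|\Theta|+\delta^{2n+4})\le C\delta^{2+d}$. Since $\chi\hat c=0$, we also have $\mathcal I(e^\circ)=-\langle\Psi,\varphi\rangle\le-\delta/2$. By complementarity and \eqref{diff},
\begin{align*}
0&\le\sum_i\big(\langle e_i^*,s_i\rangle+\langle e_i,\bar s_i\rangle\big)=\sum_i\langle e_i^*-e_i,s_i-\bar s_i\rangle\\
&=\delta^{1+d}\big(\kappa\rho\,\mathcal I(e^\circ)-\mathcal I(e-\bar e)\big)-\kappa\rho\langle\zeta,v\rangle-\langle v+Bv,v\rangle.
\end{align*}
By coercivity, the sum of the last two terms is at most $C\kappa^2\rho^2\|\zeta\|_2^2$. Therefore $\mathcal I(e-\bar e)\le-\kappa\rho\delta/2+C\kappa^2\rho^2\delta$, which proves the claim.

\emph{Claim 2.} If \eqref{small} holds, then $|\mathcal I(e-\bar e)|\le C\kappa\rho^2\delta(\lg r)^2$.

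First, $e$ is bounded. Indeed, $\sum\hat c_ie_i=V\sum e_i$, where $V$ is pointwise a convex combination of the $\hat c_i$. So \eqref{diff} gives $(\Lambda+h_0+c_1+V)W=O(1)$ with $c_1+V\ge0$. By (F3), $W$ and hence all $e_i$ are bounded by $C$, and $W$ is continuous.

By Lemma \ref{cells}(ii), \eqref{small} and \eqref{diff}, all $s_i$ and $\bar s_i$ are positive near the nodes. There $e=\bar e=0$, and so $|W(x_\omega)|\le C\|v\|_\infty$. Put $F=\sum_i(\hat c_i-\hat c)(e_i-\bar e_i)$. Then \eqref{diff} gives $W=S_*(\hat c\,(v+Bv)-F)$, and \eqref{dual} yields $|\langle\Psi,F\rangle|\le C\|v\|_\infty$. As $\mathcal I(e-\bar e)=\langle\chi\Psi,F\rangle$, we obtain
$$|\mathcal I(e-\bar e)|\le C\|v\|_\infty+C\delta^2+\int_{|x|\le r}|\Psi F|\,ds.$$

If $|x|\le r$ and $F(x)\ne0$, then $s_i(x)=0$ or $\bar s_i(x)=0$ for some $i\ne i(x)$. In both cases
$$\bar s_i(x)\le C(\|v\|_\infty+\delta^2)\le C\kappa^2\rho^2\delta,$$
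because $\delta\le\kappa^2\rho^2$. So $x\in\Sigma_\tau$ with $\tau=C\kappa\rho^2\delta$. On each line, the integral of a radially decreasing function over a set of given length is largest for the centered interval. Hence \eqref{sing} and Lemma \ref{cells}(iv) give
$$\int_{\Sigma_\tau}|\Psi|\,ds\le C\int_{|x_1|\le C\tau,\ |x|\le1}|x|^{1-n}\lg|x|\,dx\le C\tau(\lg\tau)^2.$$
This proves Claim 2. Since $\rho(\lg r)^2\to0$, the two claims contradict each other for small $r$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{lower}]
Choose disjoint balls $U_j$, $j\ge1$, of the above type. For each $j$, take $r\le2^{-j}$ so small that Lemma \ref{unstable} applies, and that the configuration of Lemma \ref{cells}, multiplied by $\kappa=r\rho^j$, is bounded by $2^{-j}$ and has data of $C^j$-norm at most $2^{-j}$. The sum of these configurations is a configuration bounded by $1$, and its data are of class $C^\infty$. Lemma \ref{unstable} provides nonzero $\lambda_j\to0$ in $C^\infty(\Gamma)$ such that, in the original control variable,
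$$M_j:=\|u_{\lambda_j}-u_0\|_\infty\ge c\,\|\lambda_j\|_{C^j}^{\theta+1/j}.$$
Here and below $c$ does not depend on $j$.

The results of Section 3 apply to this problem. By convexity, $u_{\lambda_j}$ is the control in $\mathcal S_R(\lambda_j)$ for large $j$. The inequality $M_j\le9C_0\eta$ would give $M_j\le C\|\lambda_j\|_\infty^{1/2}$ by \eqref{absorb}. This is impossible for large $j$, since $\theta\le1/3$. Hence Lemma \ref{spread} gives
$$\|u_{\lambda_j}-u_0\|_p\ge c\,M_j^{1+d/p}(\lg M_j)^{-n},\qquad2\le p\le\infty.$$
Since $\theta(1+d/p)=\theta_p(m)$, and $\|\lambda_j\|_{C^l}\le\|\lambda_j\|_{C^j}$ for $j\ge l$, the theorem follows.
\end{proof}

\end{document}
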